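# A Short Proof of the Clique Bound for Stochastic Bandits with Side Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Caron, Kveton, Lelarge and Bhagat bounded the regret of the UCB-N policy in terms of a clique covering of the side observation graph. We prove their bound from one chain of three inequalities and Hoeffding's inequality, with no auxiliary lemma. The policy and the leading constant are unchanged, and the additive term improves: the part that sums over all arms now decays as $n^{-3}$. As a consequence, UCB-N also satisfies the sharper bound that these authors stated for a second policy, UCB-MaxN. For UCB-MaxN itself, we show that this bound is false in general, and we prove it under a condition on the covering.

## 1 INTRODUCTION

In a stochastic bandit problem, a player pulls one of $K$ arms in each round and collects a random reward. A pull of arm $i$ costs $\Delta_i$, the gap between the best mean reward and that of $i$. The *regret* $R(n)$ is the total cost of $n$ rounds. Under the UCB1 policy [1], each suboptimal arm contributes at most $8\ln n/\Delta_i+O(1)$ to the expected regret.

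With *side observations*, the arms are the vertices of a graph, and a pull also reveals the rewards of the neighboring arms. Caron et al. [4] showed that the player then pays for exploration once per clique. For a covering $\mathcal C$ of the suboptimal arms by cliques, write

$$\Delta_C=\min_{i\in C}\Delta_i,\qquad M_C=\max_{i\in C}\Delta_i,\qquad H(\mathcal C)=\sum_{C\in\mathcal C}\frac{M_C}{\Delta_C^2}.$$

Their main result [4, Theorem 2] is that UCB-N satisfies, for every $\mathcal C$ and every $n$,

$$\mathbb E[R(n)]\le 8H(\mathcal C)\ln n+\Big(1+\frac{\pi^2}{3}\Big)\sum_{i=1}^K\Delta_i. \tag{1}$$

They also state [4, Theorem 3] that UCB-MaxN satisfies

$$\mathbb E[R(n)]\le 8H(\mathcal C)\ln n+\Big(1+\frac{\pi^2}{3}\Big)\sum_{C\in\mathcal C}\Delta_C+o_{n\to\infty}(1). \tag{2}$$

We first give a short proof of a stronger form of (1) (Theorem 1). The rest of the paper concerns (2) and is not needed for that proof. We show that (2) holds for UCB-N (Corollary 1). For UCB-MaxN it cannot be proved as stated, because it fails on an instance with 51 arms (Theorem 2). Our proof does cover UCB-MaxN when the arms of each clique have identical neighborhoods (Theorem 3).

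## 2 RELATED WORK

Side observations were introduced by Mannor and Shamir [10] for adversarial rewards. The proof of (1) in [4] adapts the analysis of Auer et al. [1]. It fixes a cutoff for each clique, relaxes the comparison of two indices to a maximum and a minimum over sample sizes, and sums over the round and both sample sizes. It then refers to [1] for the probability of each term.

Two later analyses of ordinary bandits are the closest to ours in method. Bubeck and Cesa-Bianchi [2, Theorem 2.1] treat the optimal arm and the pulled arm separately, with a sum over rounds and sample sizes for each. Garivier and Cappé [6, Section 6] split the rounds according to whether the optimal arm's index is below its mean. They then replace the current time by the horizon and count the pulls of an arm by sample size. We borrow these devices. Our observation is that they combine with the clique count in a single inequality, which avoids the cutoff and tail estimate that follow them in [6].

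Subsequent work on side observations has mostly changed the policy. Buccapatnam et al. [3] guide exploration with a linear program. Hu et al. [8] design a variant, UCB-NE, whose regret scales with the clique covering number. As we recall it, their paper also questions the proof of (2), but we know of no earlier counterexample. Lykouris et al. [9] replace cliques by independent sets, using a layering construction and dyadic phases, and Mehta [11] sharpens their analysis. These last two results use an index tuned to $K$ and the horizon and carry an extra logarithmic factor, so they do not give (1).

## 3 SIDE OBSERVATIONS

Arm $i\in\{1,\dots,K\}$ has a reward distribution on $[0,1]$ with mean $\mu_i$, and all rewards are independent. Fix an optimal arm $i^*$ with mean $\mu^*$, and let $\Delta_i=\mu^*-\mu_i$ and $\Delta_{\max}=\max_i\Delta_i$. The arms form an undirected graph. Pulling $i$ reveals one reward of each arm in $N(i)$, the set made of $i$ and its neighbors.

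Let $I_t$ be the arm pulled in round $t$. Let $T_i(t)$ and $O_i(t)$ count the pulls and the observations of $i$ in the first $t$ rounds. We work with

$$R(n)=\sum_{t=1}^n\Delta_{I_t},$$

which has the same expectation as the regret defined in [4].

A *covering* is a family of nonempty cliques whose union is the set of suboptimal arms. In [4], optimal arms are covered too, but nothing is lost by deleting them. A clique that mixes optimal and suboptimal arms makes $H$ infinite. A clique of optimal arms contributes zero, as in the bound for UCB1.

### 3.1 UPPER CONFIDENCE BOUNDS

We may draw an i.i.d. sequence for each arm in advance and reveal its next term whenever the arm is observed. This does not change the law of the game. Let $\overline X_{i,s}$ be the mean of the first $s$ terms for arm $i$, with $\overline X_{i,0}=0$. The *index* of arm $i$ in round $t$ is

$$U_i(t)=\overline X_{i,O_i(t-1)}+c_{t,O_i(t-1)},\qquad c_{t,s}=\sqrt{\frac{2\ln t}{s}},\qquad c_{t,0}=+\infty.$$

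The radius $c_{t,s}$ is nondecreasing in $t$ and nonincreasing in $s$.

The only outside result we use is Hoeffding's inequality [7]. It says that the mean of $s$ independent variables in $[0,1]$ exceeds its expectation by more than $\varepsilon\ge0$ with probability at most $e^{-2s\varepsilon^2}$, and likewise for downward deviations. Thus, for fixed $s,t\ge1$,

$$\mathbb P\big(\overline X_{i,s}>\mu_i+c_{t,s}\big)\le t^{-4},\qquad \mathbb P\big(\overline X_{i,s}<\mu_i-c_{t,s}\big)\le t^{-4}. \tag{3}$$

### 3.2 UCB-N POLICY

**Algorithm 1** (UCB-N [4]). In round $t$, pull an arm with the largest index $U_i(t)$, breaking ties arbitrarily, and record all revealed rewards.

**Theorem 1.** *For every covering $\mathcal C$ and every $n\ge1$, UCB-N satisfies*

$$\mathbb E[R(n)]\le \sum_{C\in\mathcal C}M_C\Big(1+\frac{8\ln n}{\Delta_C^2}\Big)+\frac{\Delta_{\max}}4+\frac1{n^3}\sum_{i=1}^K\Delta_i. \tag{4}$$

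*In particular, it satisfies (1).*

*Proof.* For a round $t\le n$, write $i=I_t$ and $s=O_i(t-1)$. Call the round *good* if

$$\text{(a)}\ \ U_{i^*}(t)\ge\mu^*\qquad\text{and}\qquad\text{(b)}\ \ \overline X_{i,s}\le\mu_i+c_{n,s}.$$

Suppose that a good round pulls $i\in C$ after $k$ earlier pulls in $C$. Each of those pulls revealed $i$, so $s\ge k$. Using (a), the maximality of $U_i(t)$, and (b) in turn gives

$$\mu^*\le U_{i^*}(t)\le\overline X_{i,s}+c_{n,k}\le\mu_i+2c_{n,k}. \tag{5}$$

Hence $\Delta_C\le2c_{n,k}$, so $k\le8\ln n/\Delta_C^2$. At most $1+8\ln n/\Delta_C^2$ good rounds therefore pull in $C$, and each costs at most $M_C$. This gives the first term of (4).

Condition (a) fails only if $\overline X_{i^*,r}<\mu^*-c_{t,r}$ for some $1\le r<t$. By (3), such rounds have total expected cost at most $\Delta_{\max}\sum_{t\ge2}t^{-3}\le\Delta_{\max}/4$.

Condition (b) can fail only for $1\le s<n$. Each pair $(i,s)$ occurs in at most one round, because pulling an arm reveals it. By (3), these rounds have total expected cost at most $\sum_i\Delta_i\cdot n\cdot n^{-4}$. This proves (4).

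To obtain (1), shrink the cliques until they are disjoint and discard the empty ones. This does not increase $H$, and now $\sum_CM_C\le\sum_i\Delta_i$. The terms of (4) without $\ln n$ then total at most $\frac94\sum_i\Delta_i$, and $\frac94<1+\frac{\pi^2}{3}$. □

**Remark.** Condition (a) does not involve the pulled arm, so its failures are paid for only once. Condition (b) involves the round only through $(i,s)$, so it needs no sum over rounds. The arguments of [1, 2, 4] instead sum a series over the rounds for every suboptimal arm, and pay a constant for each. Dropping that step both shortens the proof and improves the bound.

Inequality (5) also shows that later good pulls in a clique are cheaper. This is enough to reach (2).

**Corollary 1.** *For every covering $\mathcal C$ and every $n\ge1$, UCB-N satisfies*

$$\mathbb E[R(n)]\le 8H(\mathcal C)\ln n+\frac52\sum_{C\in\mathcal C}\Delta_C+\frac1{n^3}\sum_{i=1}^K\Delta_i. \tag{6}$$

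*In particular, it satisfies (2).*

*Proof.* For $n=1$ the last term suffices, so let $n\ge2$ and $L=8\ln n>5$. Fix $C$, and put $a=\Delta_C$ and $b=M_C\le1$. By (5), a good pull in $C$ with $k\ge1$ predecessors in $C$ costs at most $\min(b,\sqrt{L/k})$, and $k\le L/a^2$. The good rounds in $C$ thus cost at most

$$b+\int_0^{L/a^2}\min\big(b,\sqrt{L/x}\big)\,dx=b+\frac{2L}a-\frac Lb=\frac{Lb}{a^2}+b-\frac Lb\Big(\frac ba-1\Big)^2.$$

The other rounds are bounded as before. Since $\Delta_{\max}\le\sum_CM_C$, it remains to check that

$$\frac{5b}4-\frac Lb\Big(\frac ba-1\Big)^2\le\frac{5a}2.$$

This is clear if $b\le2a$. Otherwise the left side is at most $\frac54-L<0$. □

## 4 UCB-MaxN POLICY

The second policy of [4] distinguishes the arm to be observed from the arm to be pulled.

**Algorithm 2** (UCB-MaxN [4]). In round $t$, choose a *target* $j$ with the largest index $U_j(t)$. Pull an arm of $N(j)$ with the largest empirical mean, and record all revealed rewards.

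The pull always reveals the target, but it need not reveal the rest of the target's clique. The policy can therefore be led to explore a clique one arm at a time.

**Theorem 2.** *For every $m\ge1$, there is an instance with $K=2m+1$ arms and a covering with $8H(\mathcal C)=24$ on which UCB-MaxN, under any tie-breaking rule, satisfies*

$$\liminf_{n\to\infty}\frac{\mathbb E[R(n)]}{\ln n}\ge m.$$

*Thus (2) is false for UCB-MaxN when $m\ge25$, and no absolute constant in place of 8 repairs it.*

*Proof.* All rewards are constant. Take an isolated arm $i^*$ with reward $1$, a clique $A=\{u_1,\dots,u_m\}$ with reward $\frac12$, and a clique $B=\{v_1,\dots,v_m\}$ with reward $0$. Join $u_\ell$ to $v_\ell$ for each $\ell$. The covering $\{A,B\}$ has $H=2+1=3$.

As long as some arm is unobserved, the target is such an arm, and it is revealed in that round. All empirical means are therefore exact after $K$ rounds. From then on no arm of $B$ is pulled, since every set $N(j)$ that meets $B$ also meets $A$. The only neighbor of $v_\ell$ outside $B$ is $u_\ell$, so

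$$O_{v_\ell}(n)\le K+T_{u_\ell}(n). \tag{7}$$

Let $n\ge3$. If $T_{i^*}(n)\le n/2$, then $R(n)\ge n/4$. Otherwise, let $t>n/2$ be the last round up to $n$ that pulls $i^*$. Being isolated, $i^*$ is also the target of that round. So for every $\ell$,

$$c_{t,O_{v_\ell}(t-1)}=U_{v_\ell}(t)\le U_{i^*}(t)\le1+\varepsilon_n,\qquad\text{where }\varepsilon_n=\sqrt{\frac{2\ln n}{n/2-1}}.$$

It follows that $O_{v_\ell}(n)\ge2\ln(n/2)/(1+\varepsilon_n)^2$. By (7) and $R(n)\ge\frac12\sum_\ell T_{u_\ell}(n)$, every run satisfies

$$R(n)\ge\min\Big\{\frac n4,\ \frac{m\ln(n/2)}{(1+\varepsilon_n)^2}-\frac{mK}2\Big\}.$$

The claim follows because $\varepsilon_n\to0$. □

**Remark.** The argument for (2) in [4] infers one of two things from a pull of $i\in C$. Either the index of $i$ is at least that of $i^*$, or the empirical mean of $i$ exceeds that of the best arm of $C$. Neither need hold when the target lies outside $C$.

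The bound is valid for coverings in which a pull in $C$ reveals every target that could lead to $C$.

**Theorem 3.** *Suppose that $N(i)=N(i')$ whenever $i$ and $i'$ lie in the same clique of $\mathcal C$. Then UCB-MaxN satisfies (4) and (6) for $\mathcal C$.*

*Proof.* The selection rule entered our proofs only through the middle inequality of (5). Let $j$ be the target of a round that pulls $i\in C$. Then $j\in N(i)$, so by hypothesis all $k$ earlier pulls in $C$ revealed $j$. Also, the empirical mean of $j$ is at most that of $i$, since $j\in N(j)$. Hence $U_{i^*}(t)\le U_j(t)\le\overline X_{i,s}+c_{n,k}$. □

**Remark.** The covering by singletons always meets this condition. UCB-MaxN therefore retains the UCB1 guarantee on every graph.

## 5 CONCLUSION AND FUTURE WORK

The clique bound for UCB-N follows from inequality (5) and two direct applications of Hoeffding's inequality. The same argument shows that UCB-N needs no modification to have an additive term proportional to the number of cliques, up to a remainder of at most $K/n^3$. For UCB-MaxN, the coefficient of $\ln n$ can grow linearly with $K$ even when two cliques cover all suboptimal arms and the gaps are fixed. It would be useful to know on which graphs, beyond those of Theorem 3, this policy admits a clique bound.

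## References

[1] P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

[2] S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 5(1), 2012. arXiv:1204.5721.

[3] S. Buccapatnam, F. Liu, A. Eryilmaz, and N. B. Shroff. Reward maximization under uncertainty: Leveraging side-observations on networks. arXiv:1704.07943, 2017.

[4] S. Caron, B. Kveton, M. Lelarge, and S. Bhagat. Leveraging side observations in stochastic bandits. *UAI*, 2012. arXiv:1210.4839.

[5] W. Chen, Y. Wang, and Y. Yuan. Combinatorial multi-armed bandit: General framework and applications. *ICML*, 2013. (We recall from this work the summation by an integral used in Corollary 1.)

[6] A. Garivier and O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*, 2011. arXiv:1102.2490.

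[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[8] B. Hu, N. A. Mehta, and J. Pan. Problem-dependent regret bounds for online learning with feedback graphs. *UAI*, 2019. PMLR 115:852–861.

[9] T. Lykouris, É. Tardos, and D. Wali. Feedback graph regret bounds for Thompson Sampling and UCB. *ALT*, 2020. arXiv:1905.09898.

[10] S. Mannor and O. Shamir. From bandits to experts: On the value of side-observations. *NIPS*, 2011.

[11] N. A. Mehta. An improved regret analysis for UCB-N and TS-N. arXiv:2305.04093, 2023.
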